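\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\tet}{\theta}
\newcommand{\gam}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ome}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\su}{\mathsf{u}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Best Constant and Distribution-Free Error Bounds for the Diffusion Approximation of the Probability of Ruin in the Cram\'er-Lundberg Model}
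\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Young proved, for a class of light-tailed claims, that the probability of ruin in the $n$-scaled Cram\'er-Lundberg model is uniformly within $\mO(n^{-1/2})$ of its diffusion approximation. We find the best constant. If $\tet$ is the risk loading and $\mu_j$ is the $j$th moment of a claim, the error is at most $\frac{\tet}{\sqrt n+\tet}\,\mu_1\mu_3/\mu_2^2$ for every $n$, with equality exactly when claims are constant.

We then extend the theorem to all time horizons and to higher orders, with constants that depend on the claim distribution only through a ratio of two moments. For example, an explicit corrected approximation has error $\mO(n^{-1})$, uniformly in the surplus, for every claim distribution with four moments. For ultimate ruin, $k+3$ moments are necessary and sufficient for a uniform expansion with error $\mO(n^{-(k+1)/2})$. In finite time, an oscillating term appears at order $n^{-1}$ if and only if claims are arithmetic. We compute this term and continue the expansion for arithmetic claims to every order.
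\end{abstract}

\section{Introduction}

Replacing an insurer's surplus by a Brownian motion with the same mean and variance is one of the standard simplifications of risk theory. Iglehart \cite{I} justified it by a limit theorem in which claims become $n$ times more frequent and $\sqrt n$ times smaller. Write $\psi_n$ and $\psi_D$ for the probabilities of ruin of the scaled process and of its limit.

Cohen and Young \cite[Theorem 4.1]{CY} proved that $\sup_x|\psi_n(x)-\psi_D(x)|\le C/\sqrt n$ for large $n$, assuming a uniform exponential moment for the excess of a claim over any level. They obtained uniform expansions of higher order for exponential claims, observed that the analogous expansion for Gamma claims is not uniform, and left ruin in finite time open. We improve their theorem in two directions, each of which has its own literature.

The first concerns the constant. Because $\psi_n$ is the tail of a geometric sum, error bounds in R\'enyi's theorem apply to it; see Brown \cite{Br}, Kalashnikov \cite{Ka}, Pek\"oz and R\"ollin \cite{PR}, and Gaunt and Walton \cite{GW}. We prove (Theorem \ref{thm:best}) that
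\begin{equation}\label{eq:intro1}
\sup_{x\ge0}\big|\psi_n(x)-\psi_D(x)\big|\le\frac{\tet}{\sqrt n+\tet}\,\frac{\mu_1\mu_3}{\mu_2^2},
\end{equation}
in which $\tet$ is the risk loading and $\mu_j$ is the $j$th moment of a claim. Constant claims give equality for every $n$ and $\tet$. The best earlier bound of this form that we know is Brown's, which already needs only three moments and gives $4/3$ times the right side of \eqref{eq:intro1} when $\sqrt n\ge\tet$. Brown's constant is asymptotically tight for general geometric sums. We remove the factor by showing that, for the ladder heights of the risk process, Lorden's \cite{Lo} bound on the expected overshoot can be multiplied by $3/4$.

The second concerns corrections to the limit. Siegmund \cite{Si} and Asmussen \cite{As} developed first-order corrections for light tails, and Fuh \cite{Fu} treated Markov random walks. For the infinite horizon, Blanchet and Glynn \cite{BG6,BG7} and Blanchet and Zwart \cite{BZ} obtained expansions of higher order, and Chatterjee, Maguluri, and Mukherjee \cite{CMM} obtained higher-order bounds in Zolotarev metrics under moment matching. For random walks over a finite horizon, the rate $n^{-1/2}$ is due to Nagaev \cite{Na1} and Sakhanenko \cite{Sa}. Expansions for a fixed distribution under regularity assumptions go back to Borovkov \cite{Bo} and Nagaev \cite{Na2}, and to Korolyuk \cite{Ko} for compound Poisson processes; see \cite{DTW1,Ta} for recent work on centered walks. Closest in spirit to our bounds is that of Denisov, Tarasov, and Wachtel \cite{DTW2}. It has an absolute constant and improves on the rate $n^{-1/2}$ for centered walks started near the boundary.

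Thus, the existence of expansions for regular claims is to be expected. What we add is an inequality that holds for \emph{every} claim distribution with $k+3$ moments. For an approximation $\psi_{n,k}$ with $k$ corrections, and in a suitable unit of time, Theorem \ref{thm:all} gives
\[
\big|\psi_n(x,t)-\psi_{n,k}(x,t)\big|\le C_k\left[\left(\frac{L(\gam+t^{-1/2})}{\sqrt n}\right)^{k+1}+\frac{L^2}{nt}\right]
\]
for all $n>0$, $x\ge0$, and $0<t\le\infty$. Here $\gam=2\tet\mu_1/\mu_2$, $L^{k+1}=\mu_{k+3}/\mu_2$, and $C_k$ depends only on $k$. The moment condition is necessary. Theorem \ref{thm:arith} shows that the last term is needed for arithmetic claims and identifies the oscillation that causes it. To our knowledge, these results and \eqref{eq:intro1} are new.

In Section \ref{sec:model}, we describe the model and prove the overshoot lemma and two consequences of it. In Section \ref{sec:scaled}, we introduce the scaling and continue the transform of the time of ruin to a complex domain. Section \ref{sec:asymp} contains the three theorems, and Section \ref{sec:sum} lists open questions.

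\section{Classical risk model and overshoot lemma}\label{sec:model}

\subsection{Cram\'er-Lundberg model}

The surplus is $X_t=x+ct-\sum_{i=1}^{N_t}Y_i$, in which $x\ge0$, $N$ is a Poisson process with rate $\la$, and the $Y_i$ are independent copies of a positive random variable $Y$, independent of $N$. Write $\mu_j=\E(Y^j)$ and $c=(1+\tet)\la\mu_1$ with $\tet>0$. Except in Appendix \ref{app:nec}, we assume $\mu_3<\infty$. Define
\[
\gam=\frac{2\tet\mu_1}{\mu_2},\qquad \ell=\frac{\mu_3}{\mu_2}.
\]
Let $\tau=\inf\{t:X_t<0\}$ and $\psi(x)=\pr(\tau<\infty)$, so that $\psi(0)=1/(1+\tet)$. A hat denotes the Laplace transform of a function or measure on $[0,\infty)$, and $\|\cdot\|$ is the total variation norm. We identify a density with its measure.

Let $Z$ have density $\pr(Y>y)/\mu_1$, and let $V$ have density
\[
g(v)=\frac{\pr(Z>v)}{\E Z}=\frac{2\,\E(Y-v)^+}{\mu_2},\qquad\text{so that}\qquad \E(V^j)=\frac{2\mu_{j+2}}{(j+1)(j+2)\mu_2}.
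\]
The Pollaczek-Khinchine formula states that $\psi(x)=\pr(M>x)$, in which $M$ is a geometric sum of copies of $Z$ whose law $\pi$ satisfies
\begin{equation}\label{eq:PK}
\hat\pi(s)=\frac{\gam}{\gam+s\hat g(s)},\qquad \hat\psi(s)=\frac{\hat g(s)}{\gam+s\hat g(s)}.
\end{equation}
Take $V$ independent of $M$. By \eqref{eq:PK}, $M+V$ has density $\gam\psi$.

\subsection{Overshoot lemma}

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For $y\in\R$, define
\[
W(y)=\E Z\sum_{j\ge0}\pr(Z_1+\dots+Z_j\le y),\qquad h(y)=W(y)-y.
\]
For $y\ge0$, Wald's identity shows that $h(y)$ is the expected overshoot of these sums over $y$. Thus, $h\ge0$ on $\R$. Also, $h$ is continuous on $[0,\infty)$, does not depend on $\tet$, and satisfies $h(0)=\E Z$. The renewal equation and the formula $\hat W(s)=1/(s^2\hat g(s))$ give
\begin{equation}\label{eq:hid}
\E h(y-Z)=h(y),\qquad \E h(y-V)=\E V=\ell/3,\qquad y\ge0.
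\end{equation}
Lorden's inequality \cite{Lo} reads $h(y)\le\E(Z^2)/\E Z=2\ell/3$. The next lemma gives the best constant for our $Z$.

\begin{lemma}[Overshoot lemma]\label{lem:over}
For all $y\ge0$, we have $h(y)\le\ell/2$. The inequality is strict unless $Y$ is constant.
\end{lemma}

\begin{proof}
It suffices to consider a point $y_0$ with $h(y_0)=\max_{[0,y_0]}h$. Choose the monetary unit so that $h(y_0)=1$, and set $f(v)=1-h(y_0-v)$ for $v\ge0$. Then $f\le1$, the function $f(v)+v$ is non-decreasing, $f(v)=1+y_0-v$ for $v>y_0$, and $f\ge0$ on $[0,y_0+1]$. By \eqref{eq:hid},
\[
\E\int_0^Yf(v)\,dv=0,\qquad \E\int_0^Y(Y-v)f(v)\,dv=\frac{\mu_2}{2}\Big(1-\frac\ell3\Big).
\]
We claim that
\begin{equation}\label{eq:P}
P(y):=\int_0^y(y-1-v)f(v)\,dv\le\frac{y^3}{12},\qquad y>0,
\end{equation}
with strict inequality for $y\ne2$. Taking expectations then gives $1-\ell/3\le\ell/6$, that is, $h(y_0)=1\le\ell/2$, with equality only if $Y=2$ almost surely.

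First, suppose $y<2$ and $y\le y_0+1$. Then $0\le f\le1$ on $[0,y]$, so $P(y)\le((y-1)^+)^2/2\le y^3/16$.

In the remaining cases, $y>1$. Put $a=1-f(y-1)\ge0$. The properties of $f$ show that $f(y-1-s)$ is at most $1-(a-s)^+$ for $s>0$ and at least $1-(a-s)^+$ for $s<0$. Hence,
\[
P(y)\le I(a):=\int_{-1}^{y-1}s\big(1-(a-s)^+\big)ds,\qquad I'(a)=\frac{1-\min(a,y-1)^2}{2}.
\]
If $y\ge2$, then $I(a)\le I(1)=y^3/12-(y-2)^3/12$. If $y_0+1<y<2$, then $a=y-1-y_0\le y-1$, so $I(a)\le I(y-1)=y^3/12-y(y-2)^2/4$. This proves \eqref{eq:P}.
\end{proof}

Next, we connect $h$ to the probability of ruin by comparing $M$ with its equilibrium version $M+V$, a device used in \cite{Br,PR}. Define $H(x)=\pr(M\le x<M+V)$.

\begin{lemma}\label{lem:H}
For $x\ge0$, we have $0\le H(x)\le\gam\psi(0)h(x)$ and
\[
\psi(x)-e^{-\gam x}=\int_0^x\gam e^{-\gam(x-y)}H(y)\,dy-H(x).
\]
\end{lemma}

\begin{proof}
We have $\hat H=\hat\pi(1-\hat g)/s$ and $\hat h=(1-\hat g)/(s^2\hat g)$. By \eqref{eq:PK}, $\hat\psi-1/(s+\gam)=-s\hat H/(s+\gam)$, which is the identity. Also, $\hat H=\gam\hat h(1-\hat\pi)$, so
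\[
H(x)=\gam h(x)-\gam\int_{[0,x]}h(x-y)\,\pi(dy)\le\gam\big(1-\pi(\{0\})\big)h(x).\qedhere
\]
\end{proof}

For a fixed distribution, the finiteness of the integral in the next lemma is classical renewal theory; see Rogozin \cite{Ro}. We need a bound that does not depend on the distribution.

\begin{lemma}\label{lem:TV}
Let $k\ge0$ be an integer, and suppose $\mu_{k+3}=\mu_2$. Then $h(y)=r([0,y])$ for $y\ge0$, in which $r$ is a signed measure with
\[
\hat g(s)\big(1+s\hat r(s)\big)=1\quad(\Re s\ge0),\qquad \int(1+y)^k\,|r|(dy)\le C,
\]
and $C$ depends only on $k$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\mu_{j+2}\le\mu_2$ for $0\le j\le k+1$, so $\ell\le1$ and $\E(V^j)\le1$ for these $j$. Because $h$ does not depend on $\tet$, we may take $\gam=1/32$. Lemmas \ref{lem:over} and \ref{lem:H} give $H\le1/64$. The identity $\gam\E(M^{j+1})=(j+1)\E((M+V)^j)$ shows inductively that $\E((M+V)^{k+1})\le C$.

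We show that $\sigma=\pi-\pi*g$ satisfies $\|\sigma\|\le1/2$. Let $G$ be the distribution function of $M$. We use the known fact that $G'/G$ is non-increasing on $(0,\infty)$, with $G'$ the right derivative. Indeed, $cG'(x)=\la(G(x)-\E G(x-Y))$, and for $y\le x$ the ratio $G(x-y)/G(x)$ is the probability that the surplus rises by $y$ before it falls by more than $x-y$, which increases with $x$. Therefore, the density of $\pi*g$ at $x$ is at least
\[
\int_0^xG'(x-v)g(v)\,dv\ge\frac{G'(x)}{G(x)}\,\pr(M+V\le x)=G'(x)\Big(1-\frac{H(x)}{G(x)}\Big).
\]
Since $H(0)=G(0)$, it follows that $\sigma^+\le(H/G)\pi$ on $[0,\infty)$. From $H\le\min(G,1/64)$, we get $H/G\le G^{-1/2}/8$. Moreover, $\int G^{-1/2}d\pi\le2$, and $\sigma$ has total mass zero. Thus, $\|\sigma\|\le1/2$.

Define $r=(H+\sigma/\gam)*\sum_{j\ge0}\sigma^{*j}$. From $\hat H=\hat\sigma/s$ and $\hat\sigma=\gam(1-\hat g)/(\gam+s\hat g)$, we obtain $\hat r=(1-\hat g)/(s\hat g)=s\hat h$, as required. Finally, $\int(1+y)^kH(y)\,dy\le C$, and the inequality $(1+\sum_{i\le j}y_i)^k\le j^k\sum_{i\le j}(1+y_i)^k$ gives $\int(1+y)^kd|\sigma^{*j}|\le Cj^{k+1}2^{-j}$ for $j\ge1$. Summing over $j$ completes the proof.
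\end{proof}

In particular, $h(\infty)=\hat r(0)=\ell/3$.

\section{Scaled model and its time of ruin}\label{sec:scaled}

For real $n>0$, put $\eps=n^{-1/2}$. As in \cite{CY}, the scaled model has parameters
\[
\la_n=n\la,\qquad Y_n=\eps Y,\qquad c_n=(\sqrt n+\tet)\la\mu_1.
\]
Its risk loading is $\eps\tet$, its overshoot function is $\eps h(x/\eps)$, and $\gam$ is unchanged. Let $\tau_n$ be its time of ruin. Write $\psi_n(x,t)=\pr(\tau_n\le t)$ for $t<\infty$, and $\psi_n(x,\infty)=\psi_n(x)=\pr(\tau_n<\infty)$.

We choose the unit of time so that $\la\mu_2=2$; in any other unit, replace $t$ by $\la\mu_2t/2$. The diffusion approximation is then a Brownian motion with drift $\gam$ and variance $2$ per unit of time. With $\bar\Phi$ the standard normal tail, its probability of ruin is
\[
\psi_D(x,t)=\bar\Phi\Big(\frac{x+\gam t}{\sqrt{2t}}\Big)+\Upsilon(x,t),\qquad \Upsilon(x,t)=e^{-\gam x}\,\bar\Phi\Big(\frac{x-\gam t}{\sqrt{2t}}\Big),
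\]
and $\psi_D(x)=\psi_D(x,\infty)=\Upsilon(x,\infty)=e^{-\gam x}$. Its time of ruin has Laplace transform $q\mapsto e^{-\rho x}$, in which
\begin{equation}\label{eq:roots}
w=\sqrt{\gam^2+4q},\qquad \rho=\frac{w+\gam}2,\qquad p=\frac{w-\gam}2,\qquad q=p\rho=\gam p+p^2.
\end{equation}

For $\Re z\ge0$, the Laplace exponent of the scaled surplus is
\[
\Psi(z)=c_nz-\la_n\big(1-\E e^{-zY_n}\big)=zJ(z),\qquad J(z)=\gam+z\hat g(\eps z).
\]
We have $\Re\Psi'\ge\gam$ and $|\Psi'|\le2c_n$. Hence, $|\Psi(z)-\Psi(z')|\ge\gam|z-z'|$, and $\Psi$ maps $\{\Re z>0\}$ conformally onto a simply connected domain $\mD$ with boundary $\Psi(i\R)$. A connected set that meets $\mD$ and misses $\Psi(i\R)$ lies in $\mD$. Because
\begin{equation}\label{eq:RePsi}
\Re\Psi(i\xi)=-\la_n\E\big(1-\cos(\eps\xi Y)\big)\le0,
\end{equation}
$\mD$ contains $\{\Re q>0\}$. Note that $0\notin\mD$. For $q\in\overline\mD$, put $z=\Psi^{-1}(q)$ and
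\[
\kappa_z(y)=\frac{\la_n}{c_n}\E\big(e^{-z(Y_n-y)};Y_n>y\big),\qquad U_z=\sum_{j\ge0}\kappa_z^{*j},\qquad \pi_q=\frac{J(z)}{c_n}U_z.
\]
Define $\phi(x,q)=\pi_q((x,\infty))$.

\begin{lemma}\label{lem:phi}
The function $\phi(x,\cdot)$ is analytic on $\mD$, continuous on $\overline\mD$, and bounded by $1$ in modulus. For $\Re q\ge0$, it equals $\E(e^{-q\tau_n};\tau_n<\infty)$. Moreover, $\pi_q$ has total mass $1$, and
\begin{equation}\label{eq:piq}
\hat\pi_q(s)=\frac{J(z)(s-z)}{\Psi(s)-q},\qquad \|U_z\|\le\frac{c_n}{J(\Re z)}.
\end{equation}
\end{lemma}

\begin{proof}
Integration gives $1-\hat\kappa_z(s)=(\Psi(s)-q)/(c_n(s-z))$. Also, $|\kappa_z|\le\kappa_{\Re z}\le\kappa_0$ and $\|\kappa_0\|<1$. These facts give \eqref{eq:piq}, the total mass, and the regularity. They also show that $\phi(\cdot,q)$ is the unique bounded solution of
\[
\phi(x)=\int_0^x\phi(x-y)\kappa_z(y)\,dy+\int_x^\infty\kappa_z(y)\,dy,
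\]
and, by iteration, that $|\phi(x,q)|\le\phi(x,0)\le1$. Gerber and Shiu \cite{GS} proved that $\E(e^{-q\tau_n};\tau_n<\infty)$ solves this equation for $q\ge0$. Analytic continuation and continuity extend the equality to $\Re q\ge0$.
\end{proof}

\section{Asymptotic analysis}\label{sec:asymp}

\subsection{The best constant}

\begin{thm}\label{thm:best}
If $\mu_3<\infty$, then for all $n>0$ and $\tet>0$,
\[
\sup_{x\ge0}\big|\psi_n(x)-\psi_D(x)\big|\le\frac{\tet}{\sqrt n+\tet}\,\frac{\mu_1\mu_3}{\mu_2^2}.
\]
Equality holds if and only if $Y$ is constant.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:H} to the scaled model. It writes $\psi_n(x)-\psi_D(x)$ as a difference of two non-negative numbers. By Lemma \ref{lem:over}, each is at most
\[
\frac{\gam\eps}{1+\eps\tet}\max_{[0,x/\eps]}h\le\frac{\gam\eps\ell}{2(1+\eps\tet)}=\frac{\tet}{\sqrt n+\tet}\,\frac{\mu_1\mu_3}{\mu_2^2}.
\]
The supremum over $x$ is attained, so the inequality is strict if $Y$ is not constant. If $Y$ is constant, then $\mu_1\mu_3=\mu_2^2$, and equality holds at $x=0$.
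\end{proof}

\subsection{All horizons and higher orders}

Fix an integer $k\ge0$ with $\mu_{k+3}<\infty$, and put
\[
K=k+1,\qquad L=(\mu_{k+3}/\mu_2)^{1/K},\qquad \ome_t=\gam+t^{-1/2}.
\]
Replacing $(Y,\eps,\la,\tet)$ by $(Y/L,L\eps,L^2\la,\tet/L)$ leaves the scaled model, $\gam$, and $\la\mu_2$ unchanged. Therefore, \emph{we take $L=1$ in the next two propositions and in the remaining proofs of this section}, so that Lemma \ref{lem:TV} applies. In this subsection, $C$ and the constants in $\mO(\cdot)$ depend only on $k$.

We first expand $\phi$ and then invert the expansion. Let $\Sigma$ be the closed sector $|\arg q|\le2\pi/3$, and put $\ome=\gam+|q|^{1/2}$. On $\Sigma$, we have $|\arg w|\le\pi/3$. Up to absolute factors, $|w|$, $|\rho|$, and $\Re\rho$ are comparable to $\ome$, and $|p|$ is comparable to $|q|/\ome$. For $c_0\in(0,1)$, define
\[
Q=\big\{q\in\Sigma:\ \eps\ome<c_0,\ \text{and either }\Re q\ge0\text{ or }|q|\ge12\gam^2\big\}.
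\]

\begin{proposition}\label{prop:exp}
There are a constant $c_0$, depending only on $k$, and functions $a_j(x,q)$ and $b_j(y,q)$, $1\le j\le k$, independent of $n$, with the following properties. The functions are analytic in $q$ near $\Sigma$ and real for $q\ge0$. On $\Sigma$,
\[
|a_j(x,q)|\le C\ome^j,\qquad |b_j(y,q)|\le\ome^j\beta_j(y),
\]
in which $\beta_j$ is non-increasing and
\begin{equation}\label{eq:beta}
\beta_j(0)+\int_0^\infty(1+y)^{k-j}\beta_j(y)\,dy\le C.
\end{equation}
Furthermore, $Q\setminus\{0\}\subset\mD$. If
\[
\phi^*(x,q)=e^{-\rho x}+\sum_{j=1}^k\eps^j\big(a_j(x,q)+b_j(x/\eps,q)\big),
\]
then, for all $x\ge0$ and $q\in Q$, the remainder $\mR(q)=\phi(x,q)-\phi^*(x,q)$ satisfies
\begin{equation}\label{eq:rem}
|\mR(q)|\le C(\eps\ome)^K,\qquad |\mR(q)-\mR(0)|\le C(\eps\ome)^K\frac{|q|}{\ome^2}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $q\in Q\setminus\{0\}$; the case $q=0$ follows by continuity. Put $\eta=\eps\rho$, $\alpha_1=p/\rho$, and $\alpha_2=p/w$.

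\emph{Step 1: the root $z$.} If $|q|\ge12\gam^2$, then $|q|\le|p|(|p|+\gam)$ gives $|p|\ge3\gam$, and hence $\Re q\ge-|q|/2\ge-2|p|^2/3$. Thus, throughout $Q$,
\begin{equation}\label{eq:Rep}
\Re p\,\Re w=|p|^2+\Re q\ge|p|^2/3.
\end{equation}
In particular, $\Re p>0$ and $|\alpha_2|\le1/2$. With $z=p(1+\zeta)$, the equation $\Psi(z)=q$ becomes
\begin{equation}\label{eq:zeta}
\zeta=\alpha_2\Big[(1+\zeta)^2\big(1-\hat g(\eps p(1+\zeta))\big)-\zeta^2\Big].
\end{equation}
Take $c_0$ so small that $\eps|p|\le1/24$. On the disk $|\zeta|\le4\eps|p\alpha_2|$, inequality \eqref{eq:Rep} gives $|p\zeta|\le\Re p/2$. Because $|1-\hat g(s)|\le|s|$ for $\Re s\ge0$, the right side of \eqref{eq:zeta} maps this disk into itself. Brouwer's theorem gives a solution. Hence, $q\in\mD$ and $\Re z\ge\Re p/2$.

Replacing $\hat g$ in \eqref{eq:zeta} by its Taylor polynomial of degree $k$ costs $\mO(|\eps p|^K)$. The resulting polynomial map has $\zeta$-derivative $\mO(|\eps p|)$ when $\zeta=\mO(|\eps p|)$. Its $k$th iterate, started at $0$, is therefore within $\mO(|\eps p|^K)$ of $\zeta$. That iterate is a polynomial in $\eps p$ and $\alpha_2$, is divisible by $\eps p$, and has real coefficients bounded by $C$.

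\emph{Step 2: an algebra of expansions.} For a complex measure $\nu=\nu_q$ on $[0,\infty)$ that is also defined at $q=0$, put
\[
[\nu]=\max\big(\|\nu_q\|,\|\nu_0\|\big)+\frac{\ome}{|p|}\sup_x\big|(\nu_q-\nu_0)([0,x])\big|.
\]
Writing $\nu_q*\nu_q'-\nu_0*\nu_0'=\nu_q*(\nu_q'-\nu_0')+\nu_0'*(\nu_q-\nu_0)$ shows that $[\nu*\nu']\le[\nu][\nu']$. Identify scalars with multiples of the unit mass $\delta_0$. Let $\se$ have density $\rho e^{-\rho x}$, and let $\su=\delta_0-\se$. Because $|e^{-\rho x}-e^{-\gam x}|\le\min(2,|p|/\gam)\le C|p|/\ome$, we have
\[
[\se]+[\alpha_1]+[\alpha_2]\le C,\qquad[\eta]\le C\eps\ome.
\]
Write $\sigma^\eps$ for the image of a measure $\sigma$ under $y\mapsto\eps y$. A \emph{term of order} $j\le K$ is a measure
\begin{equation}\label{eq:term}
\eta^j\alpha_1^{i_1}\alpha_2^{i_2}\,\sigma^\eps*\se^{*i},\qquad\text{with}\quad\int(1+y)^{K-j}\,|\sigma|(dy)\le C.
\end{equation}
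Here $\sigma$ is real and independent of $(n,\gam,q)$, and $i_1,i_2,i$ are non-negative integers bounded by $C$. Such a term has norm $[\,\cdot\,]\le C(\eps\ome)^j$.

Let $\mE_j$ consist of the sums of at most $C$ terms of order at least $j$ and a remainder of norm $[\,\cdot\,]\le C(\eps\ome)^K$. Then $\mE_i*\mE_j\subset\mE_{\min(i+j,K)}$, with a larger $C$. A scalar that is $\mO(|\eps p|^K)$ and vanishes at $q=0$ is a remainder. Since $\eps p=\eta\alpha_1$, Step 1 shows that $\zeta$ and $\eps z$ belong to $\mE_1$.

\emph{Step 3: a formula for $\pi_q$.} Put $N(s)=1/\hat g(\eps s)=1+\eps s\hat r(\eps s)$, and define
\[
\rho'=J(z)N(z)=z+\gam N(z),\qquad \hat m(s)=\eps sz\,\frac{\hat r(\eps z)-\hat r(\eps s)}{s-z}.
\]
Then $N(s)N(z)(J(s)-J(z))=(s-z)(1+\hat m(s))$. Also, $\Psi(s)-q=s(J(s)-J(z))+(s-z)J(z)$. Substitution in \eqref{eq:piq} gives
\begin{equation}\label{eq:fact}
1-\hat\pi_q(s)=\frac{s(1+\hat m(s))}{s(1+\hat m(s))+\rho'N(s)}=\frac{\hat\su(s)(1+\hat m(s))}{1+\hat\nu(s)},
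\end{equation}
in which
\[
\nu=\su*(m+\eps\rho'r^\eps)+(\rho'/\rho-1)\,\se.
\]
Lemma \ref{lem:TV} and Taylor's formula give $N(z)-1\in\mE_1$. Hence, both $\rho'/\rho-1=\alpha_1\zeta+(1-\alpha_1)(N(z)-1)$ and $\eps\rho'r^\eps=(\rho'/\rho)\eta r^\eps$ belong to $\mE_1$.

To treat $m$, we use the operator of Dickson and Hipp \cite{DH}. Let $D_\xi\sigma$ be the measure with distribution function $x\mapsto\int_{(x,\infty)}e^{-\xi(y-x)}\sigma(dy)$. For $\Re\xi>0$, this function is bounded by $\|\sigma\|$, and $\|D_\xi\sigma\|\le(2+|\xi|/\Re\xi)\|\sigma\|$. Let $T\sigma$ have density $\sigma((y,\infty))$. Fubini's theorem gives $D_\xi\sigma=D_0\sigma-\xi D_\xi T\sigma$, and $D_0\sigma=\hat\sigma(0)\delta_0-\sigma$. With $\xi=\eps z$, it follows that
\begin{equation}\label{eq:m}
m=\xi(D_\xi r)^\eps=\sum_{j=1}^k(-1)^{j-1}\xi^j(D_0T^{j-1}r)^\eps+(-1)^k\xi^K(D_\xi T^kr)^\eps.
\end{equation}
Each application of $T$ uses one moment, so the $j$th summand belongs to $\mE_j$ by Lemma \ref{lem:TV}. The last measure vanishes at $q=0$, and its distribution function is $\mO(|\eps p|^K)$. By \eqref{eq:Rep}, its total variation is at most $C|\eps p|^K|p|/\Re p\le C(\eps\ome)^K$. It is therefore a remainder, and $m,\nu\in\mE_1$.

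Decrease $c_0$ so that $[\nu]\le1/2$. Expanding $1/(1+\hat\nu)$ in \eqref{eq:fact} as a geometric series shows that $\delta_0-\pi_q-\su\in\mE_1$.

\emph{Step 4: separation of the two scales.} Call the term \eqref{eq:term} \emph{outer} if $\sigma$ is a multiple of $\delta_0$, and \emph{inner} if $i=0$ and $\hat\sigma(0)=0$. Comparing transforms gives
\begin{equation}\label{eq:red}
\sigma^\eps*\se=\hat\sigma(0)\,\se-\eta\,(T\sigma)^\eps*\su.
\end{equation}
Thus, a term of order $j\le k$ with $i\ge1$ is an outer term plus terms of order $j+1$. A term with $i=0$ is an outer term plus an inner term. By induction, every element of $\mE_j$ is a sum of inner and outer terms of orders $j,\dots,k$ and a remainder.

Apply this to $\delta_0-\pi_q-\su$, and evaluate on $[0,x]$, where $\delta_0-\pi_q$ has mass $\phi(x,q)$ and $\su$ has mass $e^{-\rho x}$. The outer terms of order $j$ define $\eps^ja_j(x,q)$, and the inner terms define $\eps^jb_j(x/\eps,q)$. For $\beta_j(y)$, take $C\sum|\sigma|((y,\infty))$, summed over those inner terms. The bounds on $a_j$ and $b_j$ hold on all of $\Sigma$ because $\alpha_1$, $\alpha_2$, and $\|\se\|$ are bounded there. The norm of the remainder gives \eqref{eq:rem}.
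\end{proof}

For $f$ analytic near $\Sigma$ and of polynomial growth on $\Sigma$, define
\[
\mH f(t)=\frac1{2\pi i}\int_\Gamma e^{qt}f(q)\,\frac{dq}q,\qquad \mH f(\infty)=f(0).
\]
The contour $\Gamma$ is oriented upward. It consists of the rays $\arg q=\pm2\pi/3$, $|q|\ge1/t$, joined by the arc of radius $1/t$ in $\Sigma$. This is the usual inversion formula, so $\mH(e^{-\rho x})=\psi_D(x,\cdot)$. Put $A_j=\mH a_j$, $B_j=\mH b_j$, and
\begin{equation}\label{eq:approx}
\psi_{n,k}(x,t)=\psi_D(x,t)+\sum_{j=1}^kn^{-j/2}\big(A_j(x,t)+B_j(\sqrt n\,x,t)\big).
\end{equation}
Estimating the contour integral gives, for general $L$,
\begin{equation}\label{eq:AB}
|A_j(x,t)|\le C(L\ome_t)^j,\qquad |B_j(y,t)|\le C(L\ome_t)^j\beta_j(y/L).
\end{equation}
Thus, $B_j$ is a boundary layer of width $n^{-1/2}$. In Appendix \ref{app:first}, we compute
\begin{equation}\label{eq:first}
A_1=\frac\ell3\big(\partial_x\psi_D+x\,\partial_x^2\Upsilon\big),\qquad B_1(y,t)=\Big(h(y)-\frac\ell3\Big)\partial_x\psi_D(0,t).
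\end{equation}

For the next proposition, suppose $t<\infty$ and $\eps\ome_t\le c_0/8$. Put $R=c_0^2/(4\eps^2)$, so that $Rt\ge16$ and $R\ge16\gam^2$. Let $\Gamma_1\subset Q$ run from $0$ to $12i\gam^2$ along the imaginary axis, then along a circular arc to the ray $\arg q=2\pi/3$, and then along that ray to $q_R=Re^{2\pi i/3}$.

\begin{proposition}\label{prop:inv}
Let $R'\ge R$ be such that $i(0,R']\subset\mD$, and let $\Gamma_2$ be a path from $q_R$ to $iR'$ in $\mD\cap\{|q|\le2R'\}$. Then, for all $x\ge0$,
\[
\big|\psi_n(x,t)-\psi_{n,k}(x,t)\big|\le C\left[(\eps\ome_t)^K+\frac1{R't}+\int_{\Gamma_2}|e^{qt}|\,\frac{|dq|}{|q|}\right].
\]
\end{proposition}

\begin{proof}
Write $f=\phi(x,\cdot)$ and $f^*=\phi^*(x,\cdot)$, and define
\[
\mI(f)=\frac{f(0)}2+\frac1\pi\int_{\Gamma_1}\Im\Big(e^{qt}f(q)\frac{dq}q\Big),\qquad
\mI_l(f)=\int_{\Gamma_1}\Big(\frac q{R'}\Big)^le^{qt}f(q)\frac{dq}{R'}.
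\]
We first show that, for $l=0,1,2$,
\begin{equation}\label{eq:I}
\big|\mI(f)-\mH f^*(t)\big|\le C(\eps\ome_t)^K,\qquad |\mI_l(f)|\le C\Big[(\eps\ome_t)^K+\frac1{R't}\Big].
\end{equation}

Consider the contribution of $\mR=f-f^*$ to $\mI$. On the vertical segment, the real constant $\mR(0)$ contributes $\mO((\eps\gam)^K)$ because the sine integral is bounded. So does $\mR(q)-\mR(0)$, by the second bound in \eqref{eq:rem}. The arc contributes $\mO((\eps\gam)^K)$, and the ray contributes at most
\[
C\int_0^\infty e^{-vt/2}(\eps^2v)^{K/2}\,\frac{dv}v\le C(\eps^2/t)^{K/2}.
\]
The same bounds hold for $\mI_l(\mR)$, because $|q|\le R'$ on $\Gamma_1$ and the segment has length at most $R'$.

Next, $|f^*(q)|\le C(1+|q|/R)^{k/2}$ on $\Sigma$. By Cauchy's theorem and conjugate symmetry, $\mI(f^*)$ is the part of the integral $\mH f^*(t)$ with $|q|\le R$. The other part is at most $Ce^{-Rt/4}\le C(\eps\ome_t)^K$. In $\mI_l(f^*)$, we may replace $\Gamma_1$ by the segment $[0,q_R]$, which gives the bound $C/(R't)$. This proves \eqref{eq:I}.

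We now use a smoothing inequality of the type introduced by Esseen \cite{Es} and Prawitz \cite{Pr}. Let
\[
S(v)=\frac12+\frac1\pi\int_0^1(1-\xi^2)\frac{\sin\xi v}{\xi}\,d\xi,\qquad
\Lambda(v)=\int_0^1(1-\xi)^2\cos\xi v\,d\xi=\frac{2(v-\sin v)}{v^3}.
\]
For $v>0$, we have $S(-v)=1-S(v)=\pi^{-1}\int_0^\infty\min(\xi,1/\xi)\sin\xi v\,d\xi$, which is $\mO(v^{-2})$ after two integrations by parts. Because $S$ is bounded and $(1+v^2)\Lambda(v)$ is bounded away from zero, $|\mathbf 1_{\{v\ge0\}}-S(v)|\le C\Lambda(v)$ on $\R$. Set $v=R'(t-\tau_n)$, and integrate over $\{\tau_n<\infty\}$, to obtain
\begin{multline*}
\left|\psi_n(x,t)-\frac{f(0)}2-\frac1\pi\int_0^{iR'}\Im\Big(\Big(1+\frac{q^2}{R'^2}\Big)e^{qt}f(q)\frac{dq}q\Big)\right|\\
\le C\left|\int_0^{iR'}\Big(1+\frac{iq}{R'}\Big)^2e^{qt}f(q)\frac{dq}{R'}\right|.
\end{multline*}
Since $\mD$ is simply connected and does not contain $0$, we may replace the path in both integrals by $\Gamma_1$ followed by $\Gamma_2$. Use \eqref{eq:I} on $\Gamma_1$, and use $|f|\le1$ on $\Gamma_2$.
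\end{proof}

The two propositions yield our second theorem.

\begin{thm}\label{thm:all}
For each integer $k\ge0$, there is a constant $C_k$, depending only on $k$, with the following property. For every claim distribution with $\mu_{k+3}<\infty$ and all $\tet>0$, $n>0$, $x\ge0$, and $0<t\le\infty$,
\begin{equation}\label{eq:main}
\big|\psi_n(x,t)-\psi_{n,k}(x,t)\big|\le C_k\left[\frac{\mu_{k+3}}{\mu_2}\left(\frac{\gam+t^{-1/2}}{\sqrt n}\right)^{k+1}+\frac{L^2}{nt}\right].
\end{equation}
In particular, with an absolute constant $C$ and with $A_1,B_1$ given by \eqref{eq:first},
\begin{align}
\big|\psi_n(x,t)-\psi_D(x,t)\big|&\le C\,\frac{\mu_3}{\mu_2}\,\frac{\gam+t^{-1/2}}{\sqrt n},\label{eq:k0}\\
\left|\psi_n(x,t)-\psi_D(x,t)-\frac{A_1(x,t)+B_1(\sqrt n\,x,t)}{\sqrt n}\right|&\le C\,\frac{\mu_4}{\mu_2}\,\frac{\gam^2+t^{-1}}{n}.\label{eq:k1}
\end{align}
\end{thm}

\begin{proof}
If $\eps\ome_t>c_0/8$, then \eqref{eq:main} follows from \eqref{eq:AB}. Suppose $\eps\ome_t\le c_0/8$. For $t=\infty$, use \eqref{eq:rem} at $q=0$. For $t<\infty$, apply Proposition \ref{prop:inv} with $R'=R$ and with $\Gamma_2\subset Q$ the circular arc from $q_R$ to $iR$. Its integral is $\int_0^{\pi/6}e^{-Rt\sin v}dv\le C/(Rt)$, which proves \eqref{eq:main}.

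For $k=1$, the first term in \eqref{eq:main} dominates the second. For $k=0$, it does so when $\eps\ome_t\le1$, and otherwise \eqref{eq:k0} is trivial.
\end{proof}

\begin{remark}\label{rem:sharp}
The constant of Theorem \ref{thm:best} has a counterpart at every horizon. If $\mu_4<\infty$ and $0<t\le\infty$, then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\sqrt n\,\sup_{x\ge0}\big|\psi_n(x,t)-\psi_D(x,t)\big|=|\partial_x\psi_D(0,t)|\,\sup_{y\ge0}h(y)\le\frac{\mu_3}{2\mu_2}\,|\partial_x\psi_D(0,t)|,
\end{equation}
with equality for constant claims; see Appendix \ref{app:first}. Appendix \ref{app:nec} shows that the moment condition in Theorem \ref{thm:all} cannot be weakened.
\end{remark}

\begin{example}
If $Y$ is exponential, then $r$ is a multiple of $\delta_0$ and every $B_j$ vanishes. For $t=\infty$, we recover \cite[Theorem 4.2]{CY}. If $Y\sim Gamma(2,\beta)$, then $\beta h(y)=\frac43+\frac16e^{-3\beta y/2}$, and \eqref{eq:k1} gives, uniformly in $x\ge0$,
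\[
\psi_n(x)=e^{-\gam x}\Big\{1+\frac{8\tet}{9\sqrt n}(\gam x-1)\Big\}-\frac{\tet}{9\sqrt n}\,e^{-3\beta\sqrt n\,x/2}+\mO(n^{-1}).
\]
The boundary layer accounts for the discontinuity at $x=0$ found in \cite[Example 4.1]{CY}.
\end{example}

\subsection{Arithmetic and non-arithmetic claims}

The term $L^2/(nt)$ in \eqref{eq:main} matters only when $k\ge2$ and $t<\infty$. Call $Y$ \emph{arithmetic with span} $d$ if $d$ is the largest positive number such that $Y/d$ is almost surely an integer. Let $\{\cdot\}$ denote the fractional part, and let $\mB_j$ be the Bernoulli polynomials.

\begin{thm}\label{thm:arith}
Suppose $k\ge2$ and $\mu_{k+3}<\infty$. In this theorem, constants depend only on $k$ and the claim distribution, and the bounds hold for all $\tet>0$, $n>0$, $x\ge0$, and $0<t<\infty$.
\begin{enumerate}
\item[\rm(a)] If $Y$ is not arithmetic, then $L^2/(nt)$ in \eqref{eq:main} can be replaced by $\chi(nt)$. The function $\chi$ depends only on $k$ and the claim distribution, and $\chi(s)=o(1/s)$ as $s\to\infty$.
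\item[\rm(b)] If $\limsup_{\xi\to\infty}|\E e^{i\xi Y}|<1$, then $|\psi_n(x,t)-\psi_{n,k}(x,t)|\le C(\ome_t/\sqrt n)^{k+1}$.
\item[\rm(c)] If $Y$ is arithmetic with span $d$, put $u=\{\sqrt n\,(x+c_nt)/d\}$. There are functions $\tilde A_j$ and $\tilde B_j$, independent of $n$ and bounded by $C\ome_t^j$, such that
\[
\Big|\psi_n(x,t)-\psi_{n,k}(x,t)-\sum_{j=2}^kn^{-j/2}\big(\tilde A_j(x,t,u)+\tilde B_j(\sqrt n\,x,t,u)\big)\Big|\le C\Big(\frac{\ome_t}{\sqrt n}\Big)^{k+1}.
\]
Moreover, $\tilde B_j(y,t,u)\to0$ as $y\to\infty$, $\tilde B_2=0$, and
\[
\tilde A_2(x,t,u)=\frac{d^2}2\Big(u^2-u+\frac16\Big)\,\partial_t\psi_D(x,t).
\]
\end{enumerate}
\end{thm}

By part (c), the last term of \eqref{eq:main} cannot be omitted for any arithmetic claim distribution when $k\ge2$.

\begin{proof}
As before, the bounds on the coefficients let us assume $\eps\ome_t\le c_0/8$. The function $\Im\Psi(i\xi)$ is odd and increasing, and for $\xi\ge0$,
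\[
\la_n(\mu_1\eps\xi-1)\le\Im\Psi(i\xi)\le\gam\xi+\xi^2.
\]
Also, $\la_n/R=4\la/c_0^2$. Hence, for $U\ge1$,
\begin{equation}\label{eq:range}
R/2\le\Im\Psi(i\xi)\le UR\quad\Longrightarrow\quad c_0/4\le\eps\xi\le CU.
\end{equation}

\emph{Parts (a) and (b).} If $Y$ is not arithmetic, then $\E\cos(vY)<1$ for all $v\ne0$. By \eqref{eq:RePsi}, there is $\delta=\delta(U)\in(0,1/2)$ such that $\Re\Psi(i\xi)\le-2\delta R$ in the range \eqref{eq:range}. Thus, $\mD$ contains $\{\Re q\ge-\delta R,\ R/2\le\Im q\le UR\}$.

Apply Proposition \ref{prop:inv} with $R'=UR$. Let $\Gamma_2$ follow the circle $|q|=R$ to the line $\Re q=-\delta R$, ascend that line to height $UR$, and run horizontally to $iUR$. We obtain
\[
|\psi_n-\psi_{n,k}|\le C\Big[(\eps\ome_t)^K+\frac1{URt}+(1+\log U)\,e^{-\delta(U)Rt}\Big].
\]
Because $Rt=c_0^2nt/4$, taking the infimum over $U$ proves (a). Under the hypothesis of (b), $\delta$ can be chosen independently of $U$. Take $U=e^{\delta Rt}$. The last two terms are then at most $Ce^{-\delta Rt/2}\le C(\eps\ome_t)^K$.

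\emph{Part (c), Step 1: folding the inversion integral.} Put $\Delta=\eps d$, $\xi_l=2\pi l/\Delta$ for integers $l$, and $\Pi=c_n\xi_1$. Then
\[
\Psi(z+i\xi_l)=\Psi(z)+il\Pi,\qquad U_{z+i\xi_l}(dy)=e^{i\xi_ly}U_z(dy),
\]
the latter because the same relation holds for $\kappa_z$. The continuous monotone function $\psi_n(x,\cdot)$ has Laplace transform $\phi(x,q)/q=U_z((x,\infty))/(c_nz)$. Cut its inversion integral along $\Re q=1/t$ into pieces of length $\Pi$, and use the Fourier series
\[
\sum_{l\in\mathbb Z}\frac{e^{i\xi_lv}}{z+i\xi_l}=\frac{\Delta e^{-z\Delta\{v/\Delta\}}}{1-e^{-z\Delta}},\qquad v\notin\Delta\mathbb Z.
\]
The symmetric partial sums are bounded uniformly in $v$ and locally uniformly in $\Re z>0$, and $U_z$ has no atoms in $(0,\infty)$. Dominated convergence gives
\begin{equation}\label{eq:fold}
\psi_n(x,t)=\frac1{2\pi i}\int_{1/t-i\Pi/2}^{1/t+i\Pi/2}e^{qt}\tilde f(q)\frac{dq}q,\qquad
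\tilde f(q)=\int_{(x,\infty)}\frac{z\Delta\,e^{-z\Delta\{u+(y-x)/\Delta\}}}{1-e^{-z\Delta}}\,\pi_q(dy).
\end{equation}
The function $e^{qt}\tilde f(q)/q$ is analytic on $\mD$ and has period $i\Pi$.

\emph{Step 2: moving the contour.} Since $L=1$, we have $d\le\mu_2/\mu_1\le1$, and so $2R\le\Pi\le CR$. Suppose $R/2\le\Im\Psi(i\xi)\le\Pi-R/2$. By \eqref{eq:range}, periodicity, and conjugate symmetry, $c_0/4\le\eps\xi\le2\pi/d-c_0/4$. Because $d$ is the span, $\Re\Psi(i\xi)\le-2\delta R$ for a constant $\delta\in(0,1/2)$.

Let $\Gamma_3$ follow $|q|=R$ from $q_R$ to the line $\Re q=-\delta R$ and ascend that line to height $\Pi/2$. Then $\Gamma_3\subset\mD$, and $\Re z\ge1/(C\eps)$ on $\Gamma_3$. On the arc, this follows from \eqref{eq:Rep} and $\Re z\ge\Re p/2$. On the line, it follows because the distance to $\Psi(i\R)$ is at least $R/C$ and $|\Psi'|\le C/\eps$. Since $J$ is increasing on $[0,\infty)$, \eqref{eq:piq} gives
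\[
\Big|\frac{\tilde f(q)}q\Big|\le\frac{\Delta}{(1-e^{-\Delta\Re z})J(\Re z)}\le\frac CR,\qquad q\in\Gamma_3.
\]
Deform the path in \eqref{eq:fold} onto $\Gamma_1$, $\Gamma_3$, and their conjugates, with a vanishing indentation to the right of $0$. The horizontal connecting segments at heights $\pm\Pi/2$ lie in $\mD$ and cancel by periodicity. Therefore,
\begin{equation}\label{eq:Itilde}
\psi_n(x,t)=\mI(\tilde f)+\mO(e^{-\delta Rt}).
\end{equation}

\emph{Step 3: expanding $\tilde f$.} On $Q$, the generating function of the Bernoulli polynomials gives
\[
\tilde f(q)=\phi(x,q)+\sum_{j=1}^k\frac{(-d)^j}{j!}\int_{(x,\infty)}\mB_j\Big(\Big\{u+\frac{y-x}\Delta\Big\}\Big)(\eps z)^j\pi_q(dy)+\mO(|\eps p|^K).
\]
The measure $(\eps z)^j\pi_q$ is $\eps p$ times an element of $\mE_{j-1}$. Write that element as a sum of inner and outer terms of order at most $k-1$, with an error $\mO((\eps\ome)^k)$ in total variation.

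For an inner term, the integral against $\sigma^\eps$ is a bounded function of $(x/\eps,u)$ that tends to $0$ as $x/\eps\to\infty$. For an outer term, integrate by parts $k$ times, using $\mB_{j+1}'=(j+1)\mB_j$ and the continuity of $\mB_{j+1}(\{\cdot\})$. The $l$th boundary term is $(\Delta\rho)^l\mB_{j+l}(u)e^{-\rho x}$ times a polynomial in $\rho x$, and the last integral is $\mO((\eps\ome)^k)$. Collecting powers of $\eps$, we obtain
\[
\tilde f(q)=\phi(x,q)+\sum_{j=2}^k\eps^j\big(\tilde a_j(x,q,u)+\tilde b_j(x/\eps,q,u)\big)+\mO\big(\eps|p|(\eps\ome)^k\big).
\]
The coefficients are analytic near $\Sigma$, real for $q\ge0$, and $\mO(\ome^j)$ on $\Sigma$. The sum starts at $j=2$ because the only term of order zero in $\pi_q$ is the outer term $\se$. The new error satisfies \eqref{eq:rem}, so the proof of the first bound in \eqref{eq:I} applies to $\tilde f$. With \eqref{eq:Itilde}, this proves the expansion, for $\tilde A_j=\mH\tilde a_j$ and $\tilde B_j=\mH\tilde b_j$.

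Only $\mB_1$ contributes at order $\eps^2$. Its integral against $\se$ gives $\tilde a_2=\frac12d^2\mB_2(u)\,qe^{-\rho x}$, which inverts to the stated $\tilde A_2$. By Appendix \ref{app:first}, the inner term of order one in $\pi_q$ equals $\eps\rho r^\eps$ on $(0,\infty)$. Hence, $\tilde b_2$ is $p\rho=q$ times a function free of $q$. Since $\int_\Gamma e^{qt}dq=0$, we get $\tilde B_2=0$.
\end{proof}

\section{Summary and open problems}\label{sec:sum}

A sharp overshoot inequality (Lemma \ref{lem:over}) gave the best constant in the theorem of Cohen and Young (Theorem \ref{thm:best}). It also led to a distribution-free renewal estimate, from which we obtained error bounds for corrected approximations at all horizons (Theorem \ref{thm:all}). In finite time, the arithmetic structure of the claims first appears at order $n^{-1}$ (Theorem \ref{thm:arith}).

Two questions remain. We did not compute the constants $C_k$; in particular, \eqref{eq:limit} identifies the best finite-horizon constant only as $n\to\infty$. Also, for non-arithmetic claims that violate the condition in Theorem \ref{thm:arith}(b), our finite-horizon error is only $o(n^{-1})$. We expect its true order to depend on Diophantine properties of the claim sizes.

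\appendix

\section{The first correction}\label{app:first}

We use the notation of the proof of Proposition \ref{prop:exp}, with $k\ge1$, and write $\equiv$ for equality modulo $\mE_2$. Put $\bar v=\ell/3=\hat r(0)$. By \eqref{eq:zeta}, $\zeta\equiv\bar v\eps p\alpha_2$. Also, $N(z)-1\equiv\bar v\eps p$. Because $p^2+\gam w=\rho^2$, it follows that $\rho'/\rho-1\equiv\bar v\eps p\rho/w$. By \eqref{eq:fact},
\[
\delta_0-\pi_q\equiv\su+\su*\se*m-\eta\,\su*\su*r^\eps-\bar v\eps\frac{p\rho}w\,\su*\se.
\]
Equations \eqref{eq:m} and \eqref{eq:red} give $\se*m\equiv0$ and $\eta\,\su*\su*r^\eps\equiv\eta(r^\eps-\bar v\delta_0)+\eta\bar v\,\su*\su$. The distribution functions of $\su*\se$ and $\su*\su$ are $\rho xe^{-\rho x}$ and $(1-\rho x)e^{-\rho x}$. Therefore,
\[
a_1(x,q)=\bar v\Big(\frac{\rho^3}wx-\rho\Big)e^{-\rho x},\qquad b_1(y,q)=-\rho\big(h(y)-\bar v\big).
\]
From $\partial_\gam\rho=\rho/w$ and $\partial_\gam\psi_D=-x\Upsilon$, we get $\mH(\rho w^{-1}e^{-\rho x})=\Upsilon$. Differentiating in $x$ under the contour integral yields \eqref{eq:first}.

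We now prove \eqref{eq:limit}. Fix $t$, and let $\varphi(x)=(4\pi t)^{-1/2}e^{-(x+\gam t)^2/(4t)}$, with $\varphi=0$ if $t=\infty$. Then
\[
-\partial_x\psi_D=\gam\Upsilon+2\varphi,\qquad \partial_x^2\Upsilon=\gam^2\Upsilon+\Big(\frac{3\gam}2+\frac x{2t}\Big)\varphi.
\]
Put $D=|\partial_x\psi_D(0,t)|$, so that $-D\le\partial_x\psi_D\le0$. We have $\Upsilon(x,t)\le\Upsilon(0,t)e^{-\gam x}$ and $\varphi(x)=\varphi(0)e^{-s}$, with $s=\gam x/2+x^2/(4t)$. Hence,
\[
0\le x\,\partial_x^2\Upsilon\le\big(\gam\Upsilon(0,t)+3\varphi(0)\big)/e\le D,
\]
and so $|A_1|\le\bar vD\le D\sup_{y\ge0}h(y)$. As $\eps\to0$, the function $A_1(x,t)+B_1(x/\eps,t)$ equals $-Dh(x/\eps)+o(1)$ uniformly for $x\le\sqrt\eps$, and equals $A_1(x,t)+o(1)$ uniformly for $x>\sqrt\eps$. The supremum of its absolute value therefore tends to $D\sup_{y\ge0}h(y)$. Now apply \eqref{eq:k1} and Lemma \ref{lem:over}. For constant claims, $h(0)=\ell/2$.

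\section{Necessity of the moment condition}\label{app:nec}

Assume only $\mu_2<\infty$. Suppose that, for $t=\infty$ and some $\tet$, an approximation of the form \eqref{eq:approx} has error $\mO(\eps^{k+1})$ uniformly in $x$. Suppose also that each $A_j$ is bounded and $\int_0^\infty(1+y)^{k-j}|B_j(y)|\,dy<\infty$, as in \eqref{eq:beta} and \eqref{eq:AB}. We show that $\mu_{k+3}<\infty$.

Integrate the approximation against $e^{-x}$. The $j$th boundary layer contributes $\eps^{j+1}\hat B_j(\eps)$, which is a polynomial in $\eps$ plus $\mO(\eps^{k+1})$. Thus, $\hat\psi_n(1)$ is a polynomial of degree at most $k$ plus $\mO(\eps^{k+1})$, and its limit is $1/(1+\gam)<1$. By \eqref{eq:PK}, $\hat g(\eps)=\gam\hat\psi_n(1)/(1-\hat\psi_n(1))$ has an expansion of the same form. Its difference of order $k+1$ therefore satisfies
\[
\E\big((1-e^{-\eps V})^{k+1}\big)=\sum_{l=0}^{k+1}(-1)^l\binom{k+1}l\hat g(l\eps)=\mO(\eps^{k+1}).
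\]
Fatou's lemma gives $\E(V^{k+1})<\infty$, that is, $\mu_{k+3}<\infty$.

\end{document}
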